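# Worst-Case False Positives for Automatic Relevance Determination with Variance Inflation

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks how far the false positive formula for automatic relevance determination (ARD) extends beyond orthogonal features. Suppose the noise variance is known and is inflated by a factor $\alpha\ge1$. For orthogonal features, a null feature is selected with probability $1-\operatorname{erf}\sqrt{\alpha/2}$, whatever the number $d$ of features. For fixed $\eta>0$ and each $\alpha\le(2-\eta)\log d$, we construct a rank-deficient design on which this fails completely. Under pure Gaussian noise, with probability tending to one, *every local maximum* of the evidence selects one feature that is fixed in advance. The squared ratio of its posterior mean to its posterior standard deviation is at least a constant times $d\,e^{-\alpha/2-o(\alpha)}$, which is of order $d$ for plain ARD. An upper bound valid for all designs shows that this rate and the constant $2$ are sharp. To leading order, protecting a single feature in the worst case therefore takes as much inflation as protecting all of them.

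## 1 Introduction

Automatic relevance determination, also called sparse Bayesian learning, gives each regression coefficient its own prior variance and fits these variances by maximizing the evidence [9, 10]. Many of the fitted variances vanish, so the method selects features. In applications such as system identification [13], the selected set is the main output, and one would like to know how often it contains a spurious term.

For orthogonal features the answer is known. Yee and Atchadé [12] showed that ARD keeps a null feature with probability about $0.32$, and that a threshold of order $\log d$ repairs this. They left general designs as an open problem. Rudy and Sapsis [8] introduced ARD with variance inflation (ARDvi), which replaces the noise variance $\sigma^2$ by $\alpha\sigma^2$. For orthogonal features they obtained the false positive probability

$$FP(\alpha)=1-\operatorname{erf}\sqrt{\alpha/2}. \tag{1}$$

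They proposed such formulas as a guide for correlated problems. More recently, Xiao and Slock [11] derived a scalar Gaussian law for a typical coordinate under i.i.d. Gaussian designs, along stationary branches satisfying regularity assumptions.

Formula (1) suggests that a moderate $\alpha$, independent of $d$, protects any given feature. A null feature can of course be selected because it resembles a true one. We remove that explanation by taking the data to be pure noise, and show that (1) still has no design-free analogue. The worst-case false positive probability of a prescribed feature tends to one until $\alpha$ reaches the Bonferroni level $2\log d$, to leading order. The conclusion holds at all local maxima simultaneously, so restarts do not help. Repeating the experiment with fresh noise returns the same false feature.

The closest example we know is due to Berk et al. [1]. There, a fixed predictor attains a least squares $t$-statistic of order $\sqrt d$ when the submodel is chosen in order to maximize that statistic. In our example ordinary evidence maximization does this unaided. The mechanism is that a nonconvex fit can move further than the data that drive it. Such excess response is discussed in [6], and the response of ARD is computed in [11]. We couple many small problems so that their excess responses destabilize every solution that omits one particular feature.

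Section 2 gives the optimality conditions and states the results. Section 3 describes the coupling, and Section 4 supplies the small problems. Section 5 proves the matching upper bound and compares ARDvi with thresholding and the Lasso. Section 6 discusses limitations. Two longer proofs are in the appendices.

## 2 Setup

Consider $y=\Theta\xi+\nu$, where $\nu\sim\mathcal N(0,\sigma^2I)$, $\sigma$ is known, and $\Theta$ has nonzero columns $\theta_1,\dots,\theta_d$. ARDvi uses priors $\xi_a\sim\mathcal N(0,\gamma_a)$ and noise variance $\alpha\sigma^2$. Plain ARD is the case $\alpha=1$.

Divide $y$ by $\sigma\sqrt\alpha$ and $\gamma$ by $\alpha\sigma^2$. *Pure noise* ($\xi=0$) then means $y\sim\mathcal N(0,\alpha^{-1}I)$. Maximizing the evidence means minimizing, over $\gamma\ge0$,

$$L(\gamma)=\log\det(I+K)+y^TQy,\qquad K=\sum_a\gamma_a\theta_a\theta_a^T,\quad Q=(I+K)^{-1}. \tag{2}$$

This function is continuous and coercive, so minimizers exist. Write $r=Qy$ and $\|w\|_Q^2=w^TQw$. Then $Kr=y-r$ and $QK=I-Q$. A column is *active*, or *selected*, if $\gamma_a>0$.

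### 2.1 Optimality conditions

Since $\partial L/\partial\gamma_a=\|\theta_a\|_Q^2-(\theta_a^Tr)^2$, a *stationary point* is one with

$$|\theta_a^Tr|\le\|\theta_a\|_Q\ \text{ for all }a,\quad\text{with equality if }\gamma_a>0. \tag{3}$$

For $x\in\mathbb R^d$, the path $\gamma_a(1+tx_a)$ is feasible for small $|t|$. Differentiating twice shows that a local minimizer also satisfies, for every $x$,

$$\operatorname{tr}(QXQX)\le2\|Xr\|_Q^2,\qquad X=\sum_ax_a\gamma_a\theta_a\theta_a^T. \tag{4}$$

The posterior mean and variance of $\xi_a$ are $\mu_a=\gamma_a\theta_a^Tr$ and $\Sigma_{aa}=\gamma_a-\gamma_a^2\|\theta_a\|_Q^2$. Define the *significance* $S_a=\mu_a^2/\Sigma_{aa}$, with $S_a=0$ for inactive columns. It does not depend on the units of the data or of the columns. At a stationary point, the Sherman–Morrison formula gives

$$S_a=\gamma_a\,\theta_a^T(I+K-\gamma_a\theta_a\theta_a^T)^{-1}\theta_a. \tag{5}$$

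In particular, a feature is selected exactly when $S_a>0$.

### 2.2 Main results

**Theorem 1.** *For every $\kappa>0$ there is $c>0$ with the following property. Let $\alpha\ge1$, $d\ge1$, and*

$$\Lambda=c\,d\,e^{-(1+\kappa)\alpha/2}.$$

*There is a design with $d$ columns, depending on $\kappa,\alpha,d$, such that under pure noise, with probability at least $1-3e^{-\Lambda}$, every local minimizer of $L$ has $S_1>\Lambda$.*

**Theorem 2.** *For every design with $d$ columns, every $\alpha\ge1$ and every $t\ge0$, under pure noise,*

$$\mathbb P\Big(\text{some stationary point has }\max_aS_a>t\Big)\le\frac{16\sqrt\alpha\,d\,e^{-\alpha/2}}{\max(1,t)}.$$

Together these determine the worst case over designs for a prescribed null feature as $d\to\infty$.

| Inflation | Selection probability, orthogonal | Selection probability, worst case | Significance, worst case |
|---|---|---|---|
| $\alpha$ fixed | $1-\operatorname{erf}\sqrt{\alpha/2}$ | at least $1-e^{-\Omega(d)}$ | of order $d$ |
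| $\alpha=2a\log d$, $0<a<1$ | $d^{-a+o(1)}$ | tends to $1$ | $d^{1-a+o(1)}$ |
| $\alpha=2a\log d$, $a>1$ | $d^{-a+o(1)}$ | tends to $0$ | $0$ with high probability |

True features with arbitrary coefficients can be added to the design of Theorem 1 on separate rows. The loss then splits into two independent parts. Thus the example persists in the presence of signal, at every noise level $\sigma>0$.

## 3 Coupling of Independent Blocks

A *block* is a matrix $B$ with $d_0$ columns $b_a\in\mathbb R^p$, together with a unit vector $f\in\mathbb R^p$. Given data $y\in\mathbb R^p$ and weights $\gamma$, define $K,Q,r,X$ as above with $B$ in place of $\Theta$. Fix $0<\delta\le\varepsilon\le1/5$.

Call $\gamma$ *$\delta$-stationary* for $y$ if

$$|b_a^Tr|\le(1+\delta)\|b_a\|_Q\ \text{ for all }a,\qquad|b_a^Tr|\ge(1-\delta)\|b_a\|_Q\ \text{ for active }a. \tag{6}$$

Call $y$ *$(\varepsilon,\delta)$-unstable* if every $\delta$-stationary $\gamma$ admits an $x$ with

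$$\|x\|_\infty\le1/\delta,\qquad\|Xr-f\|\le\varepsilon,\qquad\operatorname{tr}(QXQX)\ge25\varepsilon^2. \tag{7}$$

Informally, the fit can be moved along $f$ at a concave cost in the penalty, and only the misfit along $f$ holds it in place. We take $k$ copies of the block and weaken that restraint in the one direction where all copies move together. Then we add this direction as the first feature:

$$v=k^{-1/2}(f,\dots,f),\qquad T=I-(1-\varepsilon)vv^T,\qquad\Theta=\big[\,v,\ \ T(I_k\otimes B)\,\big]. \tag{8}$$

### 3.1 Sparsity properties of ARDvi for the coupled design

**Proposition 3.** *Let $\alpha\ge1$. Suppose a vector drawn from $\mathcal N(0,\alpha^{-1}I_p)$ is $(\varepsilon,\delta)$-unstable with probability at least $1-\varepsilon^2/2$. Put $\Lambda_0=\varepsilon^4\delta^2k/40$. For the design (8) under pure noise, with probability at least $1-3e^{-\Lambda_0}$, every $\gamma$ satisfying (3) and (4) has $S_1>\Lambda_0$.*

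*Proof.* We may assume $\Lambda_0\ge1$. Write $y=(y_1,\dots,y_k)$. Consider the event that $(v^Ty)^2\le2\Lambda_0$ and that all but at most $\varepsilon^2k$ of the $y_j$ are unstable. By the Gaussian tail bound and Hoeffding's inequality, it fails with probability at most $2e^{-\Lambda_0}+e^{-\varepsilon^4k/2}\le3e^{-\Lambda_0}$. On this event, suppose that $\gamma$ satisfies (3), (4) and $S_1\le\Lambda_0$.

*Step 1: the coupling has rank one.* Let $K_j,Q_j,r_j$ be the quantities for block $j$ in isolation, with data $y_j$ and the weights that $\gamma$ gives it. Put $K=\bigoplus K_j$, $Q=\bigoplus Q_j$, $r=Qy$, and

$$\phi_j=f^TQ_jf/k,\qquad\phi=\sum_j\phi_j=v^TQv\le1.$$

The quantities for the full design are $\bar Q=(I+\gamma_1vv^T+TKT)^{-1}$ and $\bar r=\bar Qy$. With $\vartheta=(1+\gamma_1)/\varepsilon^2-1$, we have

$$Q':=T\bar QT=(I+K+\vartheta vv^T)^{-1}=Q-\frac{\vartheta}{1+\vartheta\phi}\,Qvv^TQ. \tag{9}$$

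The vector $r':=T\bar r$ solves $(I+K+\vartheta vv^T)r'=T^{-1}y$. Hence

$$r'=r+\zeta Qv,\qquad\zeta=(\varepsilon^{-1}-1)v^Ty-\vartheta\varepsilon\,v^T\bar r. \tag{10}$$

Condition (3) for the first column gives $|v^T\bar r|\le(1+\gamma_1)^{-1/2}$. Therefore $|\zeta|\le(|v^Ty|+\sqrt{1+\gamma_1})/\varepsilon$. By (5), and (9) evaluated at $\gamma_1=0$,

$$S_1=\frac{\gamma_1\phi}{\varepsilon^2+(1-\varepsilon^2)\phi}\ge\gamma_1\phi.$$

So $(1+\gamma_1)\phi\le2\Lambda_0$, and

$$(\vartheta+\zeta^2)\phi\le10\Lambda_0/\varepsilon^2=\varepsilon^2\delta^2k/4. \tag{11}$$

*Step 2: most blocks are nearly stationary in isolation.* Call block $j$ *good* if $y_j$ is unstable and $(\vartheta+\zeta^2)\phi_j\le\delta^2/4$. By (11), at least $(1-2\varepsilon^2)k$ blocks are good.

Let $b$ be a column of $I_k\otimes B$ in a good block. Since $|b^TQv|\le\sqrt{\phi_j}\,\|b\|_Q$, equations (9) and (10) give

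$$|b^Tr'-b^Tr|\le\tfrac\delta2\|b\|_Q,\qquad(1-\tfrac\delta2)\|b\|_Q\le\|b\|_{Q'}\le\|b\|_Q.$$

Condition (3) for the column $Tb$ reads $|b^Tr'|\le\|b\|_{Q'}$, with equality if it is active. So the weights of each good block are $\delta$-stationary for $y_j$.

*Step 3: a direction of negative curvature.* Choose $X_j$ as in (7) for good blocks, and put $X_j=0$ otherwise. Let $X=\bigoplus X_j$ and $Z=Q^{1/2}XQ^{1/2}$. Since $\pm X\preceq K/\delta$, we have $\|Z\|\le1/\delta$. Condition (4) for the perturbation $TXT$ states

$$\operatorname{tr}(Q'XQ'X)\le2\|Xr'\|_{Q'}^2. \tag{12}$$

By (9), $Q'=Q^{1/2}(I-ww^T)Q^{1/2}$ for some $w$ with $\|w\|\le1$. The left side of (12) is therefore

$$\operatorname{tr}Z^2-2\|Zw\|^2+(w^TZw)^2\ \ge\ 25\varepsilon^2(1-2\varepsilon^2)k-2/\delta^2\ \ge\ 22\varepsilon^2k,$$

where we used $\varepsilon\le1/5$ and $\Lambda_0\ge1$.

For the right side, note that $Q'\preceq T^2$ and $Q'\preceq Q$. Also $Tv=\varepsilon v$, $\|T\|\le1$, and

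$$\|Xr-\sqrt k\,v\|^2=\sum_j\|X_jr_j-f\|^2\le3\varepsilon^2k.$$

Using (10) and (11),

$$\|Xr'\|_{Q'}\le\|TXr\|+|\zeta|\,\|ZQ^{1/2}v\|\le\big(1+\sqrt3+\tfrac12\big)\varepsilon\sqrt k.$$

The right side of (12) is thus less than $21\varepsilon^2k$, a contradiction. ∎

## 4 Unstable Blocks

It remains to find blocks for which noise is unstable with high probability. The constants $\varepsilon,\delta$ must stay bounded below as $\alpha$ grows, and the block may have only slightly more than $e^{\alpha/2}$ columns. A *$\delta$-net* of a set is a finite subset within distance $\delta$ of each of its points.

### 4.1 Bounded inflation

Let $U$ be a $\delta$-net of the unit ball of $\mathbb R^n$. Take the columns $(u,1)$ for $u\in U$, and let $f$ be the last coordinate vector. Write $y=(y_u,y_f)$.

**Lemma 4.** *Fix $n$ and let $\varepsilon=1/(8\sqrt n)$. If $\delta$ is small enough, depending only on $n$, then every $y$ with*

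$$\|y_u\|-|y_f|\ge2,\qquad\|y\|^2\le4n \tag{13}$$

*is $(\varepsilon,\delta)$-unstable.*

The proof is in Appendix A. With $\hat u=y_u/\|y_u\|$, ARD must use columns near both $(\hat u,1)$ and $(-\hat u,1)$ so that their last coordinates cancel. Moving weight from one to the other gives (7).

### 4.2 Large inflation

The preceding block has too many columns to reach the constant $2$. We therefore attach a weak copy of a similar block to each of many independent coordinates. The largest of these coordinates lie just below the selection threshold, and the weak copy lifts them over it. For small $\omega>0$, set

$$\varepsilon=\frac\omega5,\quad\delta=\omega^{10},\quad\beta=1-\omega^2,\quad\lambda=\frac{\sqrt{1+2\omega^2}-\beta}{\omega},\quad Y=\lambda+\omega^2.$$

Note that $\lambda=2\omega+O(\omega^3)$. Let $U=-U$ be a $\delta$-net of the unit sphere of $\mathbb R^n$, and let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$. Take the columns

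$$(e_i,\ \omega u,\ \omega s),\qquad1\le i\le N,\quad u\in U,\quad s=\pm1.$$

Again $f$ is the last coordinate vector. Write $y=(y_1,\dots,y_N,y_u,y_f)$.

**Lemma 5.** *There is an absolute constant $\omega_0>0$ such that the following holds for $\omega\le\omega_0$ and all $n,N$. Suppose that*

$$\max_i|y_i|\le\beta,\quad\#\{i:|y_i|\ge\beta-\delta\}\ge1/\delta,\quad\big|\|y_u\|-Y\big|\le\delta,\quad|y_f|\le\delta. \tag{14}$$

*Then $y$ is $(\varepsilon,\delta)$-unstable.*

The proof is in Appendix B.

### 4.3 Proof of Theorem 1

Fix $\omega\le\omega_0$ with $Y^2\log(3/\delta)\le\kappa/2$. This is possible because the left side is $O(\omega^2\log(1/\omega))$. In Section 4.2 take

$$n=\lceil Y^2\alpha\rceil,\qquad N=\big\lceil e^{\alpha(\beta-\delta/2)^2/2}\big\rceil,\qquad|U|\le2(3/\delta)^n.$$

Such a net exists by the usual volume argument. The block has $d_0=2N|U|\le Ce^{(1+\kappa)\alpha/2}$ columns, where $C$ depends only on $\kappa$.

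Let $\alpha\to\infty$. Then $\|y_u\|\to Y$ and $y_f\to0$ in probability. For fixed $t>0$, we have $\mathbb P(|y_i|>t)=e^{-\alpha t^2/2+o(\alpha)}$. So the expected number of $|y_i|$ above $\beta$ tends to zero, while the number above $\beta-\delta$ is binomial with mean tending to infinity. Hence there is $A=A(\kappa)\ge1$ such that (14) has probability at least $1-\varepsilon^2/2$ for all $\alpha>A$.

For $1\le\alpha\le A$, use the block of Section 4.1. Condition (13) fails with probability exponentially small in $n$, uniformly over this range. For a large fixed $n$ this is below $\varepsilon^2/2=1/(128n)$. One block therefore serves all $\alpha\le A$.

After enlarging $C$, both cases have $d_0\le Ce^{(1+\kappa)\alpha/2}$ and $\varepsilon^4\delta^2/40\ge c_0$, where $c_0\in(0,1)$ depends only on $\kappa$. Put $c=c_0/(4C)$. If $\Lambda\le1$ there is nothing to prove.

Otherwise $d\ge4d_0$. Then $k=\lfloor(d-1)/d_0\rfloor\ge d/(2d_0)$, so $\Lambda_0\ge\Lambda$. Apply Proposition 3, and bring the number of columns up to $d$ by adding coordinate vectors on new rows. Conditions (3) and (4) for the enlarged design imply them for (8). ∎

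### 4.4 Designs of full rank

The design just built is rank deficient. This can be avoided if we consider only the local minimizers that a descent method could return.

**Corollary 6.** *Fix a starting point $\gamma^{(0)}$. Theorem 1 holds for a design of full column rank, with probability at least $1-4e^{-\Lambda}$, for all local minimizers with $L(\gamma)\le L(\gamma^{(0)})$. These include all global minimizers.*

*Proof.* Append the rows $tI_d$ to the design, with their own noise. Fix data in the event used above. As $t\to0$, the local minimizers in question stay bounded, because their loss is bounded and dominates $\log\det(I+K)$ for the original design.

Conditions (3) and (4) are closed, so every limit point satisfies them for the original design. Since (5) is continuous, all these minimizers have $S_1>\Lambda$ once $t$ is small. Fatou's lemma gives the claim for a sufficiently small fixed $t>0$. ∎

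## 5 Comparison

### 5.1 Sparsity properties of ARDvi for arbitrary features

*Proof of Theorem 2.* We compare ARDvi with subset selection, where the penalty $2\log d$ is classical [5]. The link is a known determinantal identity [4, 7], which we rederive.

Let $F=\Theta\operatorname{diag}(\gamma)^{1/2}$, and let $P_J$ project onto the span of the columns $\theta_a$, $a\in J$. The matrix determinant lemma and the Cauchy–Binet formula give

$$\det(I+K)(1+y^TQy)=\det(I+FF^T+yy^T)=\sum_J\det(F_J^TF_J)\big(1+\|y-P_Jy\|^2\big).$$

So $\pi_J=\det(F_J^TF_J)/\det(I+K)$ is a probability distribution on linearly independent sets of columns, and

$$H:=I-Q=\sum_J\pi_JP_J,\qquad\operatorname{tr}H=\sum_J\pi_J|J|. \tag{15}$$

At a stationary point, squaring (3) and summing with weights $\gamma_a$ gives

$$\operatorname{tr}H=r^TKr=y^THy-\|Hy\|^2. \tag{16}$$

Define $R=\max_J\{\alpha\|P_Jy\|^2-(\alpha-1)|J|\}\ge0$. By (15) and (16),

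$$\alpha\,y^THy\le R+(\alpha-1)\operatorname{tr}H\le R+(\alpha-1)\,y^THy.$$

On the active set the posterior precision is $\Sigma^{-1}=\Theta^T\Theta+\operatorname{diag}(\gamma)^{-1}$. Cauchy–Schwarz then gives

$$S_a\le\mu^T\Sigma^{-1}\mu=\|Hy\|^2+r^TKr=y^THy\le R.$$

If $\gamma\ne0$, then $\operatorname{tr}H>0$, so (16) forces $Hy\ne0$ and $y^THy>\operatorname{tr}H$. By (15), some nonempty $J$ has $\|P_Jy\|^2>|J|$, and hence $R>1$. The event in the theorem therefore implies $R>\max(1,t)$.

Each $\alpha\|P_Jy\|^2$ is chi-square with at most $|J|$ degrees of freedom. For $0<s<1/2$, Jensen's inequality gives

$$\mathbb ER\le\frac1s\log\sum_J\big[(1-2s)^{-1/2}e^{-s(\alpha-1)}\big]^{|J|}\le\frac ds(1-2s)^{-1/2}e^{-s(\alpha-1)}.$$

Take $s=\alpha/(2\alpha+2)$. Then $s\ge1/4$ and $s(\alpha-1)\ge\alpha/2-1$, so $\mathbb ER\le16\sqrt\alpha\,d\,e^{-\alpha/2}$. Markov's inequality completes the proof. ∎

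### 5.2 Thresholding

Take $\alpha=1$, so that $\Lambda$ is a constant multiple of $d$. By (5), in the original units, every local minimizer in Theorem 1 has $\gamma_1\|\theta_1\|^2/\sigma^2>\Lambda$.

The estimator of Yee and Atchadé [12] keeps a feature when this quantity exceeds a level $z_\star$, which they take of order $\log d$. With $\sigma$ known, it keeps our null feature with high probability unless $z_\star$ is of order $d$. Their selection guarantee therefore does not extend to all designs.

Likewise, the MAP thresholding rule of [8] removes a feature when $S_a<2\tau$. Its first pass keeps our null feature whenever $\tau\le\Lambda/2$.

### 5.3 The Lasso

Started from $\gamma=0$, the first step of the ARDvi algorithm in [8] is a Lasso. It minimizes $\|y-\Theta\xi\|^2+2\sum_a\|\theta_a\||\xi_a|$. Breheny [3] argued that orthogonal noise features are the worst case for the Lasso, and treated the expected count for two features. Under pure noise there is a short general argument.

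The Lasso residual is the projection of $y$ onto $\{r:|\theta_a^Tr|\le\|\theta_a\|\text{ for all }a\}$. Let $r_{-1}(y)$ be the projection with the first constraint dropped. The function $h(y)=\theta_1^Tr_{-1}(y)/\|\theta_1\|$ is odd and $1$-Lipschitz. If $|h(y)|<1$, the two projections agree, and every Lasso solution has $\xi_1=0$.

By Gaussian isoperimetry [2], a $1$-Lipschitz function of a standard Gaussian vector exceeds its median by $t>0$ or more with probability at most $\mathbb P(\mathcal N(0,1)\ge t)$. Hence $\mathbb P(\xi_1\ne0)\le1-\operatorname{erf}\sqrt{\alpha/2}$ for every design.

The first step of ARDvi thus obeys (1) as an upper bound, even on our designs. The failure comes from the concave penalty that the later steps optimize.

## 6 Discussion

For orthogonal features, a bounded inflation factor controls each false positive probability separately, and $2\log d$ is needed only to control all of them together. For general designs this distinction disappears to leading order. Below $2\log d$, ARDvi can report one spurious feature reproducibly, at every local optimum, and with nearly the largest significance that pure noise permits.

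The results have several limits.

- The designs are built for the purpose and contain nearly parallel columns. The constants are very small, and we make no claim about typical libraries.
- The noise variance is held fixed, not relearned.
- Theorem 1 covers all points satisfying (3) and (4). It says nothing about an algorithm that stops at a saddle point violating (4).
- For sequential thresholding we have treated only the first pass. Later passes work with a data-dependent design.

It would be useful to know which conditions on a library rule out the collective instability of Section 3.

## References

[1] R. Berk, L. Brown, A. Buja, K. Zhang, and L. Zhao. Valid post-selection inference. *Annals of Statistics*, 41(2), 2013.

[2] C. Borell. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30, 1975.

[3] P. Breheny. Marginal false discovery rates for penalized regression models. *Biostatistics*, 20(2):299–314, 2019.

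[4] M. Dereziński, R. Khanna, and M. W. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *NeurIPS*, 2020.

[5] D. P. Foster and E. I. George. The risk inflation criterion for multiple regression. *Annals of Statistics*, 22(4), 1994.

[6] L. Janson, W. Fithian, and T. Hastie. Effective degrees of freedom: a flawed metaphor. *Biometrika*, 102(2), 2015.

[7] M. Mutný, M. Dereziński, and A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. *AISTATS*, 2020.

[8] S. H. Rudy and T. P. Sapsis. Sparse methods for automatic relevance determination. arXiv:2005.08741, 2020.

[9] M. E. Tipping. Sparse Bayesian learning and the relevance vector machine. *Journal of Machine Learning Research*, 1:211–244, 2001.

[10] D. P. Wipf and S. S. Nagarajan. A new view of automatic relevance determination. *Advances in Neural Information Processing Systems*, 2008.

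[11] F. Xiao and D. T. M. Slock. Large-system analysis of sparse Bayesian learning. arXiv:2609.06560, 2026.

[12] C. C. Yee and Y. F. Atchadé. On the sparse Bayesian learning of linear models. arXiv:1502.03416, 2015.

[13] S. Zhang and G. Lin. Robust data-driven discovery of governing physical laws with error bars. *Proceedings of the Royal Society A*, 474:20180305, 2018.

## Appendix A: Proof of Lemma 4

Suppose the lemma fails. Then there are $\delta_l\to0$, corresponding nets, data $y_l$ satisfying (13), and $\delta_l$-stationary weights $\gamma_l$ for which no $x$ satisfies (7). Regard $\gamma_l$ as a measure on $\mathcal B=\{(u,1):\|u\|\le1\}$.

Along a subsequence, $y_l\to y$, $Q_l\to Q$ and $r_l\to r=Qy$, where $0\preceq Q\preceq I$ and $y$ satisfies (13). Put $G=Q-rr^T$. By (6),

$$b^TGb\ge0\quad\text{for all }b\in\mathcal B. \tag{A1}$$

*Step 1: the masses of the $\gamma_l$ are bounded.* Suppose they tend to infinity along a subsequence. Since $\int\|b\|_{Q_l}^2\,d\gamma_l=\operatorname{tr}(I-Q_l)\le n+1$, there is $\ell\in\mathcal B$ with $Q\ell=0$. Then $G\ell=0$ as well.

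Let $D=\operatorname{diag}(I_n,-1)$. The real multiples of points of $\mathcal B$ are exactly the vectors $w$ with $w^TDw\le0$. Whenever $w^TD\ell\ne0$, some $w+t\ell$ is such a vector, so $w^TGw\ge0$ by (A1). These $w$ are dense, so $G\succeq0$. Testing against $y$ gives $y^Tr\le1$.

On the other hand, squaring the lower bound in (6) and integrating gives

$$y_l^Tr_l-\|r_l\|^2=r_l^TK_lr_l\ge(1-\delta_l)^2\operatorname{tr}(I-Q_l).$$

Since $Q$ is singular, the limit yields $y^Tr-\|r\|^2\ge1$. This forces both $r=0$ and $y^Tr=1$, which is impossible.

We may therefore assume that $\gamma_l$ converges weakly to a finite measure $\pi$. Put $K=\int bb^Td\pi$, so that $Q=(I+K)^{-1}$. By (6), $\int b^TGb\,d\pi=0$. With (A1), this shows that $b^TGb=0$ on the support of $\pi$.

*Step 2: the support lies on a segment.* Let $\hat u=y_u/\|y_u\|$, and let $P$ project onto the orthogonal complement of the plane spanned by $(\hat u,0)$ and $f$. Then $Py=0$, and $I-tP$ maps $\mathcal B$ into itself for $0\le t\le1$.

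Apply (A1) to $(I-tP)b$, integrate against $\pi$, and differentiate at $t=0$. This gives $\operatorname{tr}(PGK)\le0$. But $GK=I-Q-r(y-r)^T$, so

$$\operatorname{tr}(PGK)=\operatorname{tr}\big(P(I-Q)\big)+\|Pr\|^2.$$

Both terms are nonnegative. Hence $(I-Q)P=0$, and so $KP=0$. The support of $\pi$ therefore lies on the segment $b(s)=(s\hat u,1)$, $-1\le s\le1$.

*Step 3: the support consists of both endpoints.* Let $b_\pm=b(\pm1)$. By (A1), $|b_\pm^Tr|\le\sqrt2$. By (13), $b_+^Ty\ge2$ and $b_-^Ty\le-2$. Since $Kr=y-r$,

$$b_+^TKr>0>b_-^TKr.$$

As $b_\pm^Tb(s)\ge0$, the vector $Kr$ is not a multiple of a single $b(s)$. So the support has at least two points.

The polynomial $b(s)^TGb(s)$ has degree at most two and is nonnegative on $[-1,1]$. It is not identically zero, because $Q$ is positive definite and $rr^T$ has rank at most one. Its two distinct zeros are therefore simple, and must be $s=\pm1$. Thus

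$$K=\pi_+b_+b_+^T+\pi_-b_-b_-^T,\qquad\pi_\pm>0.$$

*Step 4: the perturbation.* Put $\rho_\pm=b_\pm^Tr$. Since $b_+\perp b_-$,

$$\rho_\pm=\frac{b_\pm^Ty}{1+2\pi_\pm},\qquad\rho_\pm^2=\|b_\pm\|_Q^2=\frac2{1+2\pi_\pm},$$

and so $\rho_\pm=2/(b_\pm^Ty)$. Choose a continuous function $x$ on $\mathcal B$ with $x(b_\pm)=1/(2\pi_\pm\rho_\pm)$, and let $X=\int x(b)\,bb^Td\pi$. Then $Xr=(b_++b_-)/2=f$. Moreover,

$$\operatorname{tr}(QXQX)=\sum_\pm\frac{\rho_\pm^2}4=\sum_\pm\frac1{(b_\pm^Ty)^2}\ge\frac2{\|y\|^2}\ge\frac1{2n}>25\varepsilon^2.$$

By weak convergence, the same function $x$ satisfies (7) for $\gamma_l$ when $l$ is large. This is a contradiction. ∎

## Appendix B: Proof of Lemma 5

All implied constants are absolute. Write $w=(u,s)$, so that $\|w\|^2=2$, and let $\tilde y=(y_u,y_f)$. The set of vectors $w$ is symmetric, so changing the sign of row $i$ only permutes the matrices $bb^T$. We may therefore assume $y_i\ge0$.

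Let the weights $\gamma_{iw}$ be $\delta$-stationary, and set

$$g_i=\sum_w\gamma_{iw},\qquad g=\sum_ig_i,\qquad h_i=\frac{g_i}{1+g_i},\qquad\bar w_i=\frac1{g_i}\sum_w\gamma_{iw}w,$$

with $\bar w_i=0$ if $g_i=0$. Let $q=(q_u,q_f)$ be the last $n+1$ coordinates of $r$. Let $C$ be the Schur complement of the leading block $\operatorname{diag}(1+g_i)$ in $I+K$. Then

$$I\preceq C\preceq(1+2\omega^2g)I,\qquad Cq=\tilde y-\omega\sum_ih_iy_i\bar w_i. \tag{B1}$$

For the column $b=(e_i,\omega w)$, block elimination gives

$$b^Tr=(1-h_i)y_i+\omega(w-h_i\bar w_i)^Tq,\qquad\|b\|_Q^2=1-h_i+\omega^2\|w-h_i\bar w_i\|_{C^{-1}}^2. \tag{B2}$$

With $\mu_{iw}=\gamma_{iw}b^Tr$, the identity $Kr=y-r$ gives

$$\tilde y=q+\omega\sum_{i,w}\mu_{iw}w. \tag{B3}$$

*Step 1: a priori bounds.* Put

$$a_i=y_i+\omega\bar w_i^Tq,\qquad V_i=\omega^2\sum_w\gamma_{iw}\big((w-\bar w_i)^Tq\big)^2.$$

Then $b^Tr=(1-h_i)a_i+\omega(w-\bar w_i)^Tq$. Square the lower bound in (6) and sum over $w$ with weights $\gamma_{iw}$. Since $\|b\|_Q^2\ge1-h_i$, we obtain

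$$h_i(1-h_i)a_i^2+V_i\ge(1-\delta)^2h_i.$$

So $h_ia_i^2+V_i\ge h_im_i^2$, where $m_i=\max(1-\delta,|a_i|)$. By (B3),

$$q^T(\tilde y-q)=\sum_i\big[h_ia_i(a_i-y_i)+V_i\big]\ge\sum_ih_im_i(m_i-\beta)\ge\frac{\omega^2}2\sum_ih_i.$$

It follows that $\|q\|\le\|\tilde y\|=O(\omega)$ and $\sum_ih_i=O(1)$. Then (B1) gives $q^TCq=O(\omega^2)$. By Cauchy–Schwarz in (B2),

$$(b^Tr)^2\le\big[(1-h_i)y_i^2+q^TCq\big]\,\|b\|_Q^2.$$

Whenever $g_i>0$, condition (6) now forces $h_i=O(\omega^2)$ and $y_i=1-O(\omega^2)$. Hence $g=O(1)$, and every active column has

$$b^Tr=1+O(\omega^2),\qquad\mu_{iw}=\gamma_{iw}\big(1+O(\omega^2)\big)>0. \tag{B4}$$

*Step 2: the weight is spread over many rows.* Define

$$\psi(w)=\sqrt{1+\omega^2\|w\|_{C^{-1}}^2}-\beta-\omega w^Tq.$$

Expanding (B2) with the bounds of Step 1 gives, for every column,

$$\|b\|_Q-b^Tr=(\beta-y_i)+h_i\big(\tfrac12+O(\omega^2)\big)+\psi(w). \tag{B5}$$

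By (6) and (B4), the left side is at least $-2\delta$ for all columns and at most $2\delta$ for active ones.

By (14) and $\sum_ih_i=O(1)$, some row has both $\beta-y_i\le\delta$ and $h_i=O(\delta)$. Using this row in (B5) shows that $\psi(w)\ge-O(\delta)$ for all $w$. Applying (B5) to an active column then gives $h_i=O(\delta)$ and $\psi(w)\le O(\delta)$. In particular,

$$\max_ig_i=O(\delta). \tag{B6}$$

By (B1), $\psi(w)=\omega(\lambda-w^Tq)+O(\omega^4g)$. Set $\Delta=C_0(\omega^3g+\delta/\omega)$ for a large absolute constant $C_0\ge1$, so that $\Delta=O(\omega^3)$. Using the net property, we obtain

$$\|q_u\|+|q_f|\le\lambda+\Delta,\qquad u^Tq_u+sq_f\ge\lambda-\Delta\ \text{ for active columns}. \tag{B7}$$

*Step 3: the active columns are aligned and their signs balance.* Some column is active. Otherwise $q=\tilde y$, which violates (B7).

If $|q_f|>\Delta$, then (B7) forces $s=\operatorname{sgn}q_f$ on every active column. Equations (B3) and (B4) then give $|q_f|\le|y_f|\le\delta\le\Delta$, a contradiction. So $|q_f|\le\Delta$, and $\|q_u\|=\lambda+O(\Delta)$.

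Put $\hat u=q_u/\|q_u\|$. By (B7), every active column has $1-u^T\hat u=O(\Delta/\omega)=O(\omega^2)$. Now (B3) and (B4) give

$$\|y_u\|=\lambda+O(\Delta)+\omega g\big(1+O(\omega^2)\big).$$

Since $\|y_u\|=\lambda+\omega^2+O(\delta)$, this reads $\omega^2=\omega g(1+O(\omega^2))+O(\omega^9)$. So $g=\omega(1+O(\omega^2))$, and hence $\Delta=O(\omega^4)$. Therefore

$$\|u-\hat u\|=O(\omega^{3/2})\ \text{ for active columns},\qquad\sum_{i,w}s\mu_{iw}=\frac{y_f-q_f}\omega=O(\omega^3). \tag{B8}$$

*Step 4: the perturbation.* Take $x_{iw}=s/\omega^2$, so that $\|x\|_\infty\le1/\delta$ and $Xr=\omega^{-2}\sum s\mu_{iw}b$. This vector has three parts.

- By (B6), its first $N$ coordinates have squared norm $O(\omega^{-4}\sum_ig_i^2)=O(\omega^7)$.
- By (B8), its middle part $\omega^{-1}\sum s\mu_{iw}u$ has norm $O(\omega^{3/2})$.
- By (B4), its last coordinate is $\omega^{-1}\sum\mu_{iw}=1+O(\omega^2)$.

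Thus $\|Xr-f\|=O(\omega^{3/2})\le\varepsilon$ for small $\omega$.

Finally, $\|K\|\le\operatorname{tr}K=O(\omega)$. The unit vector $f'=(0,\hat u,0)$ is orthogonal to $f$, and

$$f'^TXf=\sum_{i,w}\gamma_{iw}\,u^T\hat u=\omega\big(1+O(\omega^2)\big).$$

Consequently, for small $\omega$,

$$\operatorname{tr}(QXQX)\ge\frac{\|X\|_F^2}{(1+\|K\|)^2}\ge\frac{2(f'^TXf)^2}{(1+\|K\|)^2}\ge\omega^2=25\varepsilon^2.$$

This is (7). ∎
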